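# Dimension-free individual adaptation: reducing large variable selection problems to small ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Markov chain Monte Carlo is used for Bayesian variable selection with tens of thousands of variables, but its efficiency is poorly understood when the inclusion indicators are dependent. We prove a bound for every posterior on models with at most $k$ of $p$ variables. Suppose that an add-delete-swap sampler has relaxation time at most $R$ on every sub-problem with $3k^2$ candidate variables, whatever prior weights they are given. Then the individual adaptation kernel, tuned by the posterior inclusion probabilities, has relaxation time $O(k^3R^2)$ on the full problem, with one marginal likelihood evaluation per iteration. The tuning can be learnt from any starting model in a number of iterations which is nearly linear in $p$. The main step is a local-to-global theorem for spectral gaps, in which the exponent of the sub-problem size is optimal. We apply the results to two classes of regression designs.

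## 1 Introduction

Consider $n$ responses $y$ and an $(n\times p)$-dimensional matrix $X$ of candidate variables. A model is a set $S\subseteq\{1,\dots,p\}$, and $\gamma_j$ indicates whether $j\in S$. Under model $S$,
$$y=\alpha\mathbf 1+X_S\beta_S+\epsilon,\qquad \epsilon\sim \mathrm N(0,\sigma^2I_n).$$
Integrating out the parameters gives the posterior $\pi(S)\propto p(y\mid S)p(S)$ and the posterior inclusion probabilities (PIPs) $\psi_j=\pi(\gamma_j=1)$. As in Yang, Wainwright and Jordan (2016), the prior is restricted to $|S|\le k$, where $1\le k\le p$. Our general results use no other property of $\pi$.

For large $p$, samplers which propose variables uniformly waste most of their iterations. Yang et al. (2016) bound the mixing time of the add-delete-swap sampler, under conditions which concentrate the posterior on one model, and their bound is nearly linear in $p$. Zhou et al. (2022) remove $p$ from the number of iterations by using informed proposals, but each iteration then evaluates at least of order $p$ models.

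Griffin, Łatuszyński and Steel (2014) introduced individual adaptation, which learns an addition and a deletion probability for each variable and evaluates one model per iteration. They observed that the ratio of the two probabilities approaches the posterior inclusion odds. They explained this for independent indicators and cautioned that real posteriors are far from independent. Griffin et al. (2021) prove optimality in the independent case. Related samplers, with ergodicity results, are given by Liang, Livingstone and Griffin (2022) and Staerk, Kateri and Ntzoufras (2024). For continuous targets, Hird, Maire and Negrea (2026) quantify the benefit of learning a preconditioner.

The closest quantitative work is on domain sparsification. Given the marginal probabilities, Anari and Dereziński (2020) sample in time polynomial in $k$ when $\pi$ has a log-concave generating polynomial. Anari, Liu and Vuong (2022) sharpen this for strongly Rayleigh distributions. Both conditions are forms of negative dependence, which regression posteriors need not have. Under a weaker condition with parameter $\alpha<1$, Anari, Dereziński, Vuong and Yang (2022) reduce the number of candidates to $p^{1-\alpha}\mathrm{poly}(k)$.

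We show that individual adaptation removes $p$ whenever the small sub-problems are easy. For every $\pi$, its kernel can be tuned by the PIPs so that its relaxation time satisfies
$$t_{\rm rel}\le 350\,k^3R_{3k^2}^2. \tag{1}$$
Here $R_N$ is the worst relaxation time of a simple Gibbs sampler over sub-problems with $N$ candidates and arbitrary prior weights. Nothing is assumed about mixing on the full model space.

Section 2 describes the algorithm and Section 3 defines $R_N$. The results are stated in Section 4, applied to regression in Section 5 and discussed in Section 6. Proofs are in the supplementary material.

## 2 The individual adaptation algorithm

The **individual adaptation (IA) kernel** has parameters $A_1,\dots,A_p$ and $D_1,\dots,D_p$. From $S$, it proposes $S'$ by independently adding each excluded variable $j$ with probability $A_j$ and deleting each included variable $j$ with probability $D_j$. If $Q(S,S')$ is the proposal probability, the move is accepted with probability
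$$\min\left\{1,\frac{\pi(S')Q(S',S)}{\pi(S)Q(S,S')}\right\}.$$

The relaxation time $t_{\rm rel}$ of a reversible kernel $P$ is its inverse spectral gap. It is the least $t$ such that, for all $f$,
$$\mathrm{Var}_\pi f\le t\sum_{\{S,S'\}}\pi(S)P(S,S')\{f(S)-f(S')\}^2 .$$
If $t\ge\max(1,t_{\rm rel})$, the average of $f$ over $L$ stationary iterations has variance at most $2t\,\mathrm{Var}_\pi f/L$. So $2t$ iterations give at least one effective sample.

We study the tuning
$$A_j=\frac{\psi_j}{2k},\qquad D_j=\frac1{2k}. \tag{2}$$
For $\psi_j\le1/2$, the ratio $A_j/D_j$ is within a factor of two of the odds observed by Griffin et al. (2014).

The departure from the odds at large PIPs is needed. Suppose that the models $\{1\}$ and $\{2\}$ have probabilities $1-\varepsilon$ and $\varepsilon$. Matching the odds exactly forces $D_1,A_2\le\varepsilon/(1-\varepsilon)$, and so $t_{\rm rel}\ge(1-\varepsilon)^2/\varepsilon$.

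The PIPs are unknown, and the **shrinking floor IA algorithm** learns them. It runs one chain through epochs $r=0,\dots,r_*$ of $M$ iterations each, where $r_*=\lceil\log_2(p/k)\rceil$. Let $\hat\psi_j^{(r)}$ be the fraction of the previous epoch in which $j$ was included, with $\hat\psi_j^{(0)}=0$. Epoch $r$ uses
$$A_j^{(r)}=\frac{\hat\psi^{(r)}_j+2^{-r}}{2(k+2^{-r}p)},\qquad D_j=\frac1{2k}. \tag{3}$$
The parameters of the last epoch are kept for the rest of the run.

Since $\sum_jA_j^{(r)}\le1/2$, binary search on the cumulative sums of $-\log(1-A_j^{(r)})$ generates a proposal in expected time $O(k+\log p)$.

## 3 Sub-problems

For $\lambda\in[0,\infty)^p$, define
$$\lambda^S=\prod_{j\in S}\lambda_j,\qquad Z(\lambda)=\sum_S\pi(S)\lambda^S,\qquad \pi_\lambda(S)=\frac{\pi(S)\lambda^S}{Z(\lambda)},$$
the last when $Z(\lambda)>0$. This is the posterior after multiplying the prior weight of variable $j$ by $\lambda_j$. We call $\pi_\lambda$ a **sub-problem with $N$ candidates** if at most $N$ entries of $\lambda$ are non-zero.

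We measure its difficulty by the **slot Gibbs sampler**, which stores the model in $k$ slots, some of them empty. Write $T+j$ and $T-j$ for adding and removing a variable. Each slot is cleared at rate one, leaving a set $T$. The next model is then drawn with probability proportional to
$$w_T(T)=(k-|T|)\pi_\lambda(T),\qquad w_T(T+j)=\pi_\lambda(T+j)\quad (j\notin T).$$
For models of fixed size $k$ this is the down-up walk, with time measured in sweeps. If $W_T$ is the sum of these weights, the Dirichlet form is
$$\mathcal E_\lambda(f)=\sum_{T:W_T>0}\ \sum_{\{S,S'\}}\frac{w_T(S)w_T(S')}{W_T}\{f(S)-f(S')\}^2=\min_\varphi \mathrm E_\lambda c_{f,\varphi}, \tag{4}$$
where $\varphi$ ranges over real functions on sets and
$$c_{f,\varphi}(S)=\sum_{j\in S}\{f(S)-\varphi(S-j)\}^2+(k-|S|)\{f(S)-\varphi(S)\}^2 .$$
The minimum is attained when $\varphi(T)$ is the $w_T$-weighted mean of $f$.

Let $R_N\in[1,\infty]$ be the least constant such that
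$$\mathrm{Var}_\lambda f\le R_N\,\mathrm E_\lambda c_{f,\varphi} \tag{5}$$
for all $f$, all $\varphi$ and all sub-problems with $N$ candidates.

Any of the usual samplers can be used to bound $R_N$. Consider a $\pi_\lambda$-reversible kernel whose moves add, delete or swap one variable. Inserting $\varphi(S\cap S')$ between $f(S)$ and $f(S')$ shows that its Dirichlet form is at most $2\mathrm E_\lambda c_{f,\varphi}$. So if each sub-problem has such a kernel with relaxation time at most $t$, where $t\ge1$, then $R_N\le2t$.

## 4 Mixing of the algorithms

We first show that a bottleneck in the full problem always has a counterpart in a small sub-problem.

**Theorem 1.** *For every $\pi$ and every $N\ge2k$,*
$$R_p\le \frac{\binom Nk}{\binom{N-k}k}R_N\le \exp\Big(\frac{k^2}{N-2k+1}\Big)R_N \tag{6}$$
*and*
$$\frac1{R_p}\ge\frac1{R_N}-\frac{17k}N. \tag{7}$$

By (6), $R_{3k^2}\le R_p\le\sqrt e\,R_{3k^2}$. By (7), sub-problems of size $O(k)$ suffice when their relaxation times are bounded.

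Inequality (7) has the form of the finite-size criterion of Knabe (1988) for quantum spin chains, although the proof is different. The idea of optimising weights and then setting one to zero goes back to Motzkin and Straus (1965). The trickle-down theorem (Oppenheim, 2018) is another local-to-global result for this sampler. It requires pairs of slots to be almost free of positive correlation, whereas (6) applies for any value of $R_N$.

The next lemma says that the PIPs control the effect of raising many prior weights at once.

**Lemma 1.** *If $R_p<\infty$, then for every $v\in[0,\infty)^p$,*
$$1-\frac1{Z(\mathbf 1+v)}\le R_p\sum_j\psi_jv_j .$$

**Theorem 2.** *Let $a\ge1$. If $D_j=1/(2k)$ and $A_j\ge\psi_j/a$ for all $j$, and $\sum_jA_j\le1/2$, then the IA kernel has*
$$t_{\rm rel}\le64\,a\,k^2R_p^2 .$$
*In particular, the tuning (2) satisfies (1).*

The following result includes the cost of learning. Let $\pi_{\min}$ be the smallest positive model probability.

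**Theorem 3.** *There is a universal constant $C$ with the following property. Let $0<\delta<1$ and run the shrinking floor IA algorithm from any model of positive probability, with*
$$M\ge C\,k^2R_p^2\,p\,\log\frac{2p}{\delta\pi_{\min}} .$$
*For any $f$ with values in $[0,1]$, the average $\bar f_L$ over the $L$ iterations following the last epoch satisfies*
$$\mathrm E(\bar f_L-\mathrm E_\pi f)^2\le\frac{1024\,k^3R_p^2}{L}\,\mathrm{Var}_\pi f+\delta .$$

Up to logarithms and polynomial factors in $k$ and $R_{3k^2}$, obtaining $m$ effective samples therefore costs $p+m$ likelihood evaluations.

Both the initial cost and the adaptation are necessary. Take $k=1$, so that $R_p=1$, and let $\pi$ be uniform on $\emptyset$ and one unknown singleton. Any method needs of order $p$ evaluations to find the singleton. Any proposal fixed in advance has $Q(\emptyset,\{j\})\le1/p$ for some $j$, and then $t_{\rm rel}\ge p/2$.

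Neither the exponent in $k^2$ nor the worst case over prior weights can be relaxed.

**Proposition 1.** *(a) For every even $k$ and every $N\ge k$, there is a distribution with $R_N\le17k^3$ and $R_p\ge k^{-1}\exp\{k^2/(4N)\}$.*

*(b) For $k=2$ and every even $p$, there is a distribution $\pi$ on which the slot Gibbs sampler has relaxation time at most $5$, but every IA kernel has $t_{\rm rel}\ge p/1000$.*

## 5 Applications

Partition the variables into groups, which may be singletons or sets of nearly collinear variables. We allow at most one variable from each group and use the prior
$$p(S)\propto \frac{h^{|S|}}{(k-|S|)!},\qquad |S|\le k, \tag{8}$$
with any $h>0$. This prior arises when each slot is independently left empty or filled uniformly, conditional on no group being used twice.

The intercept has a flat prior, and $y$ and the columns $x_j$ of $X$ are centred. Let $G$ be $X^TX$ with all within-group entries, including the diagonal, set to zero.

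### 5.1 Restricted isometry designs

**Proposition 2.** *Let $\sigma^2$ be known and let the included coefficients have independent priors on $[-b,b]$. Suppose that every principal submatrix of $G$ of order at most $68k$ has spectral norm at most $\sigma^2/(4b^2)$. Then $R_p\le4$ for every $y$, and the tuning (2) gives $t_{\rm rel}\le2048k^3$.*

For example, take singleton groups, a standard Gaussian design and $b=z\sigma/\sqrt n$ with $z\ge1$. Restricted isometry bounds (Baraniuk et al., 2008) give the condition with high probability once $n$ exceeds a constant multiple of $z^4k\log p$. No minimum signal strength is needed, and the posterior need not concentrate.

The proof treats the sub-problems by the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Montanari and Wu (2024) apply that decomposition to the whole design, with $n$ at least of order $p$. Theorem 1 removes that requirement here. Kumar et al. (2026) obtain polynomial-time sampling with $n$ of order $k^{3/2}$, up to logarithms. Their result covers Gaussian slabs at any signal strength, which Proposition 2 does not, but their cost per sample grows with $p$.

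### 5.2 Collinear groups with the conjugate prior

**Proposition 3.** *Use the $g$-prior with $p(\alpha,\sigma^2)\propto\sigma^{-2}$, and scale $y$ and the columns to unit length. Suppose that $|G_{ij}|\le\rho$ and $n(x_j^Ty)^2\le z^2$ for all $i,j$, where $z\ge1$. If*
$$k(\rho z^2+2z^4/n)\le1/64,$$
*then $R_p\le2$ for every $g>0$, and the tuning (2) gives $t_{\rm rel}\le512k^3$.*

The groups may be of any size, and correlations within them are unrestricted.

## 6 Discussion

Learning one number for each variable makes the cost of an effective sample independent of $p$, provided that the small sub-problems are easy. The sub-problems appear only in the analysis. The algorithm discards no variables, and so avoids the errors of screening that Griffin et al. (2014) found in their gene expression example.

The results have limits. They need a bound on model size, and they concern the rule (3) rather than the original acceptance rate recursion. The worst case over prior weights can be pessimistic when some effects are very strong. Such variables are better fixed in the model before the theorems are applied. The constants are conservative, and we do not know the best powers of $k$ and $R_p$ in Theorem 2.

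## A Supplementary material

Taking $f=\varphi=\sum_ja_j\gamma_j$ in (5) gives, for sub-problems with $N$ candidates,
$$\mathrm{Var}_\lambda\Big(\sum_ja_j\gamma_j\Big)\le R_N\sum_ja_j^2\,\mathrm E_\lambda\gamma_j. \tag{9}$$

### A.1 Proofs of Mixing Results

**Proof of Theorem 1.** We compare $R_N$ with $R_{N-1}$, where $2k<N\le p$ and $R_{N-1}<\infty$.

Fix a sub-problem whose weights are $e^{\theta_j^0}$ on a set $U$ of size $N$ and zero elsewhere. Fix $f$ which is not constant on its support, any $\varphi$, and $\varepsilon,\eta>0$. Put $c=c_{f,\varphi}+\varepsilon$. Indexing the sub-problems on $U$ by their log-weights $\theta\in\mathbb R^U$, define
$$F(\theta)=\log\mathrm{Var}_\theta f-\log\mathrm E_\theta c .$$
This function is smooth and bounded above. Hence
$$F(\theta)-\eta\sum_{j\in U}\{1+(\theta_j-\theta_j^0)^2\}^{1/2}$$
has a maximiser $\theta$, at which $F(\theta)\ge F(\theta^0)$ and $|\partial_jF(\theta)|\le\eta$ for all $j\in U$.

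All expectations are now taken at this $\theta$. Let $\tilde f=(f-\mathrm Ef)/(\mathrm{Var}f)^{1/2}$ and
$$m_j=\mathrm E\gamma_j,\qquad s_j=\mathrm E(\gamma_j\tilde f),\qquad u_j=\mathrm E(\gamma_j\tilde f^2),\qquad c_j=\frac{\mathrm E(\gamma_jc)}{\mathrm Ec}.$$
Differentiation gives $\partial_jF=(u_j-m_j)-(c_j-m_j)$, so $c_j\ge u_j-\eta$. Since $|S|\le k$, we also have $\sum_j(m_j+u_j)\le2k$.

Take $j\in U$ with $m_j+u_j<1$. Conditioning on $\gamma_j=0$ gives a sub-problem with $N-1$ candidates. Applying (5) to it and multiplying by $(1-m_j)/\mathrm{Var}f$ yields
$$1-u_j-\frac{s_j^2}{1-m_j}\le R_{N-1}e^{-F(\theta)}(1-c_j)\le R_{N-1}e^{-F(\theta^0)}(1-u_j+\eta).$$
Therefore
$$e^{F(\theta^0)}(1-\ell_j)\le R_{N-1}\Big(1+\frac\eta{1-u_j}\Big),\qquad \ell_j=\frac{s_j^2}{(1-m_j)(1-u_j)} . \tag{10}$$

To prove (6), choose $j$ with $m_j+u_j\le2k/N$. By Cauchy–Schwarz, $s_j^2\le m_ju_j\le(k/N)^2$, and so
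$$\ell_j\le\frac{m_ju_j}{1-2k/N+m_ju_j}\le\frac{k^2}{(N-k)^2}.$$
Let $\eta\to0$ and $\varepsilon\to0$ in (10), and take the supremum over $f$, $\varphi$ and the sub-problem. This gives
$$R_N\le\frac{(N-k)^2}{N(N-2k)}R_{N-1}. \tag{11}$$
The factor in (11) is $d_N/d_{N-1}$, where $d_N=\binom{N-k}k/\binom Nk\le1$. Multiplying these inequalities gives $R_p\le R_N/d_N$ for every $N\ge2k$. The second inequality in (6) follows from
$$\frac1{d_N}=\prod_{i=0}^{k-1}\Big(1+\frac k{N-k-i}\Big).$$

Inequality (7) is trivial for $N<8k$, so let $N\ge8k$. By (11), $R_N<\infty$. Put $\Sigma=\sum_js_j^2/m_j$, reading terms with $m_j=0$ as zero. The function $\sum_j(s_j/m_j)\gamma_j$ has covariance $\Sigma$ with $\tilde f$ and, by (9), variance at most $R_N\Sigma$. Hence $\Sigma\le R_N$.

At least $N/2$ indices satisfy $m_j+u_j\le4k/N\le1/2$. One of them has $s_j^2\le2R_Nm_j/N$, and thus $\ell_j\le16kR_N/N^2$. Using this index in (10) gives
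$$R_N(1-16kR_N/N^2)\le R_{N-1}.$$
Since (11) implies $R_N/R_{N-1}\le49/48$,
$$\frac1{R_{N-1}}-\frac1{R_N}\le\frac{16k}{N^2}\,\frac{R_N}{R_{N-1}}\le\frac{17k}{N^2}.$$
Summing, and using $\sum_{i>N}i^{-2}\le1/N$, proves (7). ∎

**Proof of Lemma 1.** Apply (5) with $\lambda=\mathbf 1+v$ and $f(S)=\varphi(S)=1/\lambda^S$. Write $Z=Z(\lambda)$. Since $\pi_\lambda(S)f(S)=\pi(S)/Z$, we have
$$Z\,\mathrm{Var}_\lambda f=\mathrm E_\pi f-1/Z$$
and
$$Z\,\mathrm E_\lambda c_{f,f}=\mathrm E_\pi\Big(f\sum_{j\in S}v_j^2\Big)\le\sum_j\frac{\psi_jv_j^2}{1+v_j}.$$
Also $f(S)\ge1-\sum_{j\in S}v_j/(1+v_j)$. Combining these facts,
$$1-\frac1Z\le\sum_j\psi_j\frac{R_pv_j^2+v_j}{1+v_j}\le R_p\sum_j\psi_jv_j .\qquad ∎$$

**Proof of Theorem 2.** Write $R=R_p$, which we may assume finite. We use random thinning with compensating weights, following Anari and Dereziński (2020) and Anari, Dereziński, Vuong and Yang (2022). Lemma 1 replaces their dependence assumptions.

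Let $q_j=\min(1,4Rk\psi_j)$. Independently, set $\Lambda_j=1/q_j$ with probability $q_j$ and $\Lambda_j=0$ otherwise. Then
$$Z(\Lambda)\mathrm{Var}_\Lambda f=\sum_{\{S,S'\}}\pi(S)\pi(S')\{f(S)-f(S')\}^2\frac{\Lambda^S\Lambda^{S'}}{Z(\Lambda)},$$
where expressions are read as zero when $Z(\Lambda)=0$.

Fix $S,S'$ of positive probability. Let $v_j=1/q_j-1$ on $S\cup S'$ and $v_j=0$ elsewhere. Then $\sum_j\psi_jv_j\le1/(2R)$, and Lemma 1 gives $Z(\mathbf 1+v)\le2$. Since $\Lambda^S\Lambda^{S'}\ge\Lambda^{S\cup S'}$ and $Z$ is affine in each coordinate, Jensen's inequality gives
$$\mathrm E\frac{\Lambda^S\Lambda^{S'}}{Z(\Lambda)}\ge\mathrm E\Big\{\frac1{Z(\Lambda)}\,\Big|\,\Lambda^{S\cup S'}>0\Big\}\ge\frac1{Z(\mathbf 1+v)}\ge\frac12 .$$
Consequently
$$\mathrm{Var}_\pi f\le2\,\mathrm E\{Z(\Lambda)\mathrm{Var}_\Lambda f\}\le2R\,\mathrm E\{Z(\Lambda)\mathcal E_\Lambda(f)\}. \tag{12}$$

In (4), a pair $\{S,S'\}$ appears only for $T=S\cap S'$, with coefficient at most $\min\{w_T(S),w_T(S')\}$. Averaging over $\Lambda$, its coefficient in $\mathrm E\{Z(\Lambda)\mathcal E_\Lambda(f)\}$ is at most
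$$\min\{\pi(T+i)q_j,\ \pi(T+j)q_i\}\quad\text{for }\{T+i,T+j\},$$
$$\min\{k\pi(T)q_j,\ \pi(T+j)\}\quad\text{for }\{T,T+j\}.$$

The IA proposal leaves all other variables unchanged with probability at least $(1-\sum_jA_j)\{1-1/(2k)\}^k\ge1/4$. With $\kappa=32Rk^2a$, it follows that
$$Q(T+i,T+j)\ge\frac{q_j}\kappa,\qquad Q(T,T+j)\ge\frac{kq_j}\kappa,\qquad Q(T+j,T)\ge\frac1\kappa .$$
Each coefficient is therefore at most
$$\kappa\min\{\pi(S)Q(S,S'),\pi(S')Q(S',S)\}=\kappa\,\pi(S)P(S,S').$$
By (12), $t_{\rm rel}\le2R\kappa=64ak^2R^2$. For (1), take $a=2k$ and use $R^2\le eR_{3k^2}^2$ and $128e<350$. ∎

**Proof of Theorem 3.** We use the following Bernstein inequality (Paulin, 2015, Theorem 3.3). Take a stationary reversible chain with relaxation time at most $t$, where $t\ge1$, and a function $f$ with values in $[0,1]$. An average of $M$ successive values differs from its mean by $x$ or more with probability at most
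$$2\exp\Big\{-\frac{c_0Mx^2}{t(\mathrm{Var}f+x)}\Big\},$$
where $c_0>0$ is universal. Starting from a fixed model multiplies this bound by at most $1/\pi_{\min}$.

Call epoch $r$ good if $\psi_j\le2(\hat\psi^{(r)}_j+2^{-r})$ for all $j$. Epoch $0$ is good. In a good epoch, Theorem 2 applies with $a=4(k+2^{-r}p)\le12\cdot2^{-r}p$. The relaxation time is then at most $768k^2R_p^2\,2^{-r}p$.

The next epoch can fail to be good only if some $j$ with $\psi_j>2^{-r}$ has $\hat\psi_j^{(r+1)}<\psi_j/2$. Conditional on the past, this has probability at most
$$\frac{2p}{\pi_{\min}}\exp\Big(-\frac{c_0M}{4608\,k^2R_p^2\,p}\Big)\le\frac\delta{2p}$$
for large enough $C$. As $r_*\le p$, all epochs are good with probability at least $1-\delta/2$.

On this event the final kernel has $a\le8k$, so its relaxation time is at most $t=512k^3R_p^2$. It holds with probability at least $1/4$, so its eigenvalues are at least $-1/2$. Conditional on the start of the last epoch, the law at its end is therefore within $\pi_{\min}^{-1/2}e^{-M/t}\le\delta/2$ of $\pi$ in total variation. The stationary variance bound $2t\,\mathrm{Var}_\pi f/L$ completes the proof. ∎

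### A.2 Examples: Proof of Proposition 1

The down-up walk on the bases of a rank $k$ matroid, weighted by $\lambda^S$, has spectral gap at least $1/k$ (Anari, Liu, Oveis Gharan and Vinzant, 2019). In our notation,
$$\mathrm{Var}f\le\mathrm Ec_{f,\varphi}\quad\text{for weighted matroid bases.} \tag{13}$$

**(a)** Split the variables into halves $V_1$ and $V_2$, and let $r=|S\cap V_1|$. On models of size $k$, take
$$\pi(S)\propto\Big\{\binom Nr\binom N{k-r}\Big\}^{-1}.$$
As $p\to\infty$, the law of $r$ tends to $\nu(r)\propto(N-r)!\,(N-k+r)!$, and
$$\frac{\nu(k/2)}{\nu(0)}=\prod_{i=0}^{k/2-1}\Big(1-\frac{k/2}{N-i}\Big)\le e^{-k^2/(4N)}.$$
Let $f=\varphi$ be the sign of $|S\cap V_1|-|S\cap V_2|$. Then $\mathrm{Var}f=\pi(r\ne k/2)$ and $\mathrm Ec_{f,f}=k\,\pi(r=k/2)$. Since $\nu(0)=\nu(k)$, the lower bound on $R_p$ holds for large $p$.

Now take a sub-problem with $N$ candidates and any $f,\varphi$. Let $e_r$ and $e_r'$ be the elementary symmetric polynomials in the weights on $V_1$ and $V_2$. The law of $r$ is
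$$\nu_\lambda(r)\propto\frac{e_r}{\binom Nr}\,\frac{e'_{k-r}}{\binom N{k-r}},$$
which is log-concave with interval support by Newton's inequalities. Put $f_r=\mathrm E(f\mid r)$ and $C_r=\mathrm E(c_{f,\varphi}\mid r)$. Given $r$, the model is a weighted basis of a partition matroid, so $\mathrm{Var}(f\mid r)\le C_r$ by (13).

Suppose that $r$ and $r+1$ are in the support. Draw $T$ with probability proportional to $\lambda^T$ among sets with $r$ elements in $V_1$ and $k-1-r$ in $V_2$. Add $i\in V_1\setminus T$ with probability proportional to $\lambda_i$, giving $S^+$.

Every $(r+1)$-subset of $V_1$ has an element outside $T$, so $e_{r+1}\le e_r\sum_{i\in V_1\setminus T}\lambda_i$. The pair $(T,i)$ thus has probability at most $\pi_\lambda(S^+\mid r+1)$, and
$$\mathrm E\{f(S^+)-\varphi(T)\}^2\le C_{r+1},\qquad \mathrm E\{f(S^+)-f_{r+1}\}^2\le kC_{r+1}.$$
Adding an element of $V_2$ instead gives the same bounds at level $r$. Hence
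$$(f_{r+1}-f_r)^2\le4(k+1)(C_r+C_{r+1}).$$
Comparing each $f_r$ with its value at a mode of $\nu_\lambda$, and using Cauchy–Schwarz,
$$\mathrm{Var}(f_r)\le k^2\sum_r\min\{\nu_\lambda(r),\nu_\lambda(r+1)\}(f_{r+1}-f_r)^2\le16k^3\,\mathrm Ec_{f,\varphi}.$$
Adding $\mathrm E\,\mathrm{Var}(f\mid r)$ gives $R_N\le17k^3$.

**(b)** Let $p=2m$. Put mass $1/3$ on $\emptyset$, and mass $1/(3m)$ on each $\{i\}$ and each $\{i,m+i\}$ for $i\le m$. Let $x_i=f(\{i\})-f(\emptyset)$ and $x_i'=f(\{i,m+i\})-f(\{i\})$. Then
$$\mathrm{Var}f\le\frac1{3m}\sum_i(3x_i^2+2x_i'^2),\qquad \mathcal E_{\mathbf 1}(f)\ge\sum_i\Big(\frac{2x_i^2}{9m}+\frac{x_i'^2}{6m}\Big),$$
which proves the first claim.

For any IA kernel, let $s=\sum_jA_j$ and choose $B=\{i,m+i\}$ with $A_i+A_{m+i}\le s/m$. For $S\ne B$ in the support,
$$Q(S,B)\le e^{4-s}(s/m)^{|B\setminus S|}\le e^4m^{-|B\setminus S|}.$$
Here $|B\setminus S|=2$ unless $S=\{i\}$. The stationary flow into $B$ is therefore at most $2e^4/m^2$. The indicator of $B$ has variance at least $2/(9m)$, so $t_{\rm rel}\ge p/(18e^4)>p/1000$. ∎

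### A.3 Proofs for the Applications

**Proof of Proposition 2.** First, every reweighting of the prior (8) satisfies (5) with constant $1$. To see this, add $L$ dummy variables, each of weight $1/L$ and each in its own group. The $k$-sets using no group twice are the bases of a matroid. Apply (13) to functions which ignore the dummies and let $L\to\infty$, noting that $\binom LdL^{-d}\to1/d!$.

Now take a sub-problem with candidate set $U$, where $|U|\le68k$. Extend $\beta_S$ by zeros to $\beta\in\mathbb R^U$, and put
$$B=\frac{I}{4b^2}-\frac{G_{UU}}{\sigma^2},\qquad\text{so that}\qquad 0\preceq B\preceq \frac I{2b^2}.$$
The joint posterior of $(S,\beta)$ is proportional to
$$e^{\beta^TB\beta/2}\,p(S)\prod_{j\in S}\nu_j(d\beta_j)$$
for some finite measures $\nu_j$ on $[-b,b]$.

Let $Y\mid\beta,S\sim\mathrm N(B^{1/2}\beta,I)$. Conditioning on $Y$ cancels the quadratic term. So $S\mid Y$ is a reweighting of (8). Given $S$ and $Y$, the included coefficients are independent, with laws that do not depend on $S$. The law of total variance and (9), with constant $1$, give $\mathrm{Cov}(\beta\mid Y)\preceq b^2I$. Thus $\mathrm{Cov}(B^{1/2}\beta\mid Y)\preceq I/2$.

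The negative log-density of $Y$ has Hessian $I-\mathrm{Cov}(B^{1/2}\beta\mid Y)\succeq I/2$. Hence $\mathrm{Var}\,u(Y)\le2\mathrm E\|\nabla u(Y)\|^2$ for smooth $u$ (Brascamp and Lieb, 1976). For $u(Y)=\mathrm E(f\mid Y)$,
$$\|\nabla u\|^2=\|\mathrm{Cov}(B^{1/2}\beta,f\mid Y)\|^2\le\tfrac12\mathrm{Var}(f\mid Y).$$
Therefore $\mathrm{Var}f\le2\mathrm E\,\mathrm{Var}(f\mid Y)\le2\mathrm Ec_{f,\varphi}$, and $R_{68k}\le2$. Inequality (7) gives $R_p\le4$, and Theorem 2 gives the bound on $t_{\rm rel}$. ∎

**Proof of Proposition 3.** The case $k=1$ is immediate, so let $k\ge2$. Up to a constant and a term linear in $|S|$, the log marginal likelihood is $\Phi(\omega_S)$, where $\omega_S$ is the coefficient of determination and
$$\Phi(x)=-\frac{n-1}2\log\Big(1-\frac{gx}{1+g}\Big).$$
On $[0,1/2]$ we have $0\le\Phi'\le n$ and $0\le\Phi''\le2n$. With $\xi_j=x_j^Ty$, and since $k\rho\le1/2$,
$$\omega_S=\sum_{t\ge0}(-1)^t\sum_{j_0,\dots,j_t\in S}\xi_{j_0}G_{j_0j_1}\cdots G_{j_{t-1}j_t}\xi_{j_t}.$$
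Each term is at most $\rho^tz^2/n$ in absolute value. There are at most $k^{t+1}$ index sequences. At most $(t+1)k^t$ contain one given index, and at most $(t+1)tk^{t-1}$ contain two.

It follows that $\omega_S\le2kz^2/n$, that first differences of $\omega$ are at most $4z^2/n$, and that mixed second differences are at most $16\rho z^2/n$ in absolute value. Since $(2k+8)z^2/n<1/2$, the bounds on $\Phi$ apply. The mixed second differences $J_{ij}$ of the log marginal likelihood therefore satisfy
$$|J_{ij}|\le16\rho z^2+32z^4/n\le1/(4k).$$

We finish with the standard argument behind Knabe (1988) and Oppenheim (2018). Arrange the model uniformly in the $k$ slots. By (8), an arrangement has probability proportional to $p(y\mid S)h^{|S|}\lambda^S$.

Given all but two slots, their contents $(s_1,s_2)$ equal $(i,j)$ with probability proportional to $a_ia_jK_{ij}e^{J_{ij}}$, for some weights $a_i\ge0$. Here $K_{ij}=0$ for variables in the same group, $K_{ij}=1$ otherwise, and $J_{ij}=0$ if either slot is empty.

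The matrix $K$ is the all-ones matrix minus a positive semi-definite matrix, so it has only one positive eigenvalue. If $J=0$, every function $u$ therefore satisfies
$$\mathrm{Var}\,u(s_1)\le\tfrac12\mathrm E\{u(s_1)-u(s_2)\}^2 .$$
Restoring $J$ costs a factor of at most $e^{1/(2k)}$. So $u(s_1)$ and $u(s_2)$ have correlation at most $\varepsilon=1/(2k)$.

Let $H_i$ be the identity minus the projection which resamples slot $i$. For centred symmetric $f(s_1,s_2)$, put $u=\mathrm E(f\mid s_1)$. Then
$$2\|u\|^2=\mathrm E[f\{u(s_1)+u(s_2)\}]\le\{2(1+\varepsilon)\}^{1/2}\|f\|\|u\|,$$
so $\langle f,(H_1+H_2)f\rangle=2\|f\|^2-2\|u\|^2\ge(1-\varepsilon)\|f\|^2$.

Thus $(H_i+H_j)^2\succeq(1-\varepsilon)(H_i+H_j)$ as quadratic forms on symmetric functions. Summing over pairs, with $H=\sum_iH_i$, gives
$$H^2+(k-2)H\succeq(1-\varepsilon)(k-1)H,$$
and so $H^2\succeq H/2$ on these functions. The chain is irreducible through the empty model and $\mathcal E_\lambda(f)=\langle f,Hf\rangle$. Hence $R_p\le2$, and Theorem 2 completes the proof. ∎

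## References

Anari, N. and M. Dereziński (2020). Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. *FOCS 2020*.

Anari, N., M. Dereziński, T.-D. Vuong and E. Yang (2022). Domain sparsification of discrete distributions using entropic independence. *ITCS 2022*. arXiv:2109.06442.

Anari, N., K. Liu, S. Oveis Gharan and C. Vinzant (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC 2019*. arXiv:1811.01816.

Anari, N., Y. P. Liu and T.-D. Vuong (2022). Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS 2022*. arXiv:2204.02570.

Baraniuk, R., M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28, 253–263.

Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* 276, 2582–2588.

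Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 366–389.

Griffin, J. E., K. Łatuszyński and M. F. J. Steel (2014). Individual adaptation: an adaptive MCMC scheme for variable selection problems. arXiv:1412.6760.

Griffin, J. E., K. Łatuszyński and M. F. J. Steel (2021). In search of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian variable selection with very large $p$. *Biometrika* 108, 53–69.

Hird, M., F. Maire and J. Negrea (2026). A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.

Knabe, S. (1988). Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *Journal of Statistical Physics* 52, 627–638.

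Kumar, S., P. Sarkar, K. Tian and Y. Zhu (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Liang, X., S. Livingstone and J. Griffin (2022). Adaptive random neighbourhood informed Markov chain Monte Carlo for high-dimensional Bayesian variable selection. *Statistics and Computing* 32, 84.

Montanari, A. and Y. Wu (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Motzkin, T. S. and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 533–540.

Oppenheim, I. (2018). Local spectral expansion approach to high dimensional expanders part I: descent of spectral gaps. *Discrete & Computational Geometry* 59, 293–330.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* 20, no. 79.

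Staerk, C., M. Kateri and I. Ntzoufras (2024). A Metropolized adaptive subspace algorithm for high-dimensional Bayesian variable selection. *Bayesian Analysis* 19, 261–291.

Yang, Y., M. J. Wainwright and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44, 2497–2532.

Zhou, Q., J. Yang, D. Vats, G. O. Roberts and J. S. Rosenthal (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *Journal of the Royal Statistical Society, Series B* 84, 1751–1784.
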